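\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem*{thma}{Theorem A}
\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\Lip}{\operatorname{Lip}}

\title{Optimal estimation of the spectral measure under a second-order condition on projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the spectral measure of a random vector in $\mathbb R^d$, $d\ge2$, from $N$ independent observations when the second-order information is one-dimensional: the projection on each direction $u$ has tail $h(u)x^{-\alpha}+O(x^{-\beta})$, uniformly in $u$, with $0<\alpha<\beta$ known. Put $\zeta=(\beta-\alpha)/\alpha$. We prove that the minimax risk in the bounded Lipschitz distance has order $N^{-1/q}$, where $q=\max\{2+1/\zeta,\ d-1+(\beta+d/2)/\zeta\}$, multiplied by $\sqrt{\log N}$ when the two entries coincide. The lower bound holds even if the norm is exactly Pareto. We also find, up to a logarithm, the best worst-case rate of the group estimator of Davydov, Paulauskas, Ra\v ckauskas and Liu on this class. Its exponent is never optimal in the plane. For $d\ge3$ it is optimal exactly when $\beta\ge1/2$ and $([\alpha]+1-\alpha)(\beta+d/2)\ge\beta-\alpha$.
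\end{abstract}

\noindent\textit{AMS Classifications:} 62G32, 62C20, 60G70, 44A12.

\smallskip\noindent\textit{Key words and phrases:} regular variation, spectral measure, minimax lower bound, Cram\'er--Wold device, group estimator.

\section{Introduction}

Let $\xi$ be a random vector in $\mathbb R^d$, $d\ge2$. Write $S$ for the Euclidean unit sphere, $\omega$ for the uniform probability on $S$, and $\Theta=\xi/\|\xi\|$ (a fixed point of $S$ if $\xi=0$). We consider regular variation with a constant slowly varying factor:
\begin{equation}\label{rv}
x^\alpha\,\PP\{\Theta\in\cdot\,,\ \|\xi\|>x\}\Rightarrow\sigma,\qquad x\to\infty .
\end{equation}
Here $\alpha>0$ is the tail index and the finite measure $\sigma$ is the spectral measure. When $\sigma\neq0$ we put $\tilde\sigma=\sigma/\sigma(S)$.

Given independent copies $\xi_1,\dots,\xi_N$ of $\xi$, form $n=[N/m]$ disjoint groups of size $m$, where $[\cdot]$ is the integer part. Let $\theta_{m,i}$ be the direction of the longest vector in the $i$th group, ties being resolved in favour of the smallest index. The \emph{group estimator}
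\[
\hat\sigma_N=\frac1n\sum_{i=1}^n\delta_{\theta_{m,i}}
\]
was introduced in \cite{DP,DPR} with $n=m$. Liu \cite{Liu} optimized the group size, with the following result. Throughout, $\beta>\alpha$ and $\zeta=(\beta-\alpha)/\alpha$.

\begin{thma}[{\cite[Theorem 3.2]{Liu}}]
Assume that every $\sigma$-continuity set $B$ satisfies
\begin{equation}\label{strong}
\PP\{\Theta\in B,\ \|\xi\|>x\}=\sigma(B)x^{-\alpha}+C_Bx^{-\beta}+o(x^{-\beta}).
\end{equation}
Let $\zeta'=\min(\zeta,1)$ and $n\sim N^{2\zeta'/(1+2\zeta')-\varepsilon}$ with $\varepsilon>0$ small. For each such $B$ with $0<\tilde\sigma(B)<1$, the variable $\sqrt n(\hat\sigma_N(B)-\tilde\sigma(B))$ has a centred normal limit.
\end{thma}

Remark 4 of \cite{Liu} applies this theorem to strictly stable vectors with $\beta=2\alpha$ and arrives at an error close to $N^{-1/3}$. The value of $\beta$ is taken from Fristedt's expansion \cite{Fr} for the norm, that is, from the single case $B=S$ of \eqref{strong}. The norm alone says nothing about the direction. However, much more one-dimensional information is available, since every projection of a strictly stable vector has an expansion with the same $\beta$. This raises a question. How much of Theorem A survives, for the group estimator or for any other, if \eqref{strong} is replaced by second-order conditions on the norm and on all projections?

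\begin{definition}
Let $A\ge1$. The law of $\xi$ satisfies the \emph{projection condition} if, for some function $h\ge0$ on $S$,
\begin{equation}\label{proj}
\bigl|\PP\{\langle u,\xi\rangle>x\}-h(u)x^{-\alpha}\bigr|\le Ax^{-\beta},\qquad u\in S,\ x\ge1 .
\end{equation}
\end{definition}

By the univariate expansions in \cite[Section 2.5]{Zol}, each strictly $\alpha$-stable law with $\alpha<2$ satisfies \eqref{proj} with $\beta=2\alpha$ and some $A$. We measure errors in the bounded Lipschitz norm
\[
\|\mu\|_*=\sup\Bigl\{\int f\,d\mu:\ |f|\le1,\ \Lip f\le1\Bigr\},
\]
where $S$ carries the geodesic distance. For probability measures the resulting distance is equivalent to the Wasserstein distance $W_1$. For known $\alpha$ and $\beta$ we determine the minimax risk under \eqref{proj} up to constants, and show that an exactly Pareto norm does not lower its order. We also determine the worst-case risk of the group estimator up to a logarithm.

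The qualitative passage from projections to \eqref{rv} has been studied in detail. Basrak, Davis and Mikosch \cite{BDM} established it for non-integer $\alpha$. Hult and Lindskog \cite{HL}, following notes of Kesten, showed that it fails for integer $\alpha$. Boman and Lindskog \cite{BL} explained both facts through the null functions of the exterior Radon transform. These results give no rates. For laws on a ball, Bobkov and G\"otze \cite{BG} proved a H\"older form of the Cram\'er--Wold theorem; see Cholaquidis \cite{Ch} for references on its sharpness and for restricted sets of directions. Those inequalities use half-spaces at every distance from the origin. After rescaling, \eqref{proj} gives no useful control of half-spaces close to the origin, where the limit measure has infinite mass.

On the statistical side, lower bounds under second-order conditions go back to Hall and Welsh \cite{HW}; see also \cite{Dr}. Zhang, Blanchet, Marzouk, Nguyen and Wang \cite{Zh} obtained Wasserstein minimax bounds for the finitely supported spectral measures of linear factor models. Oesting and Wintenberger \cite{OW} estimate features of the spectral measure from convex combinations of the coordinates. We know of no earlier minimax result for the spectral measure under \eqref{proj}.

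The estimator that attains our lower bound uses a different radial scale for each angular frequency. Let $\Pi_\ell$ be the projection on the space $\cH_\ell$ of spherical harmonics of degree $\ell$, extended to measures. The letters $L$ and $M$ always denote elements of $\{1,2,4,\dots\}$. Fix a smooth nonincreasing function $\phi$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$, and put
\[
V_L=\sum_\ell\phi(\ell/L)\Pi_\ell,\qquad Q_1=V_1,\qquad Q_L=V_L-V_{L/2}\quad(L\ge2).
\]
Let $D=t\,d/dt$ and $K=\mathbb Z\cap(\alpha,\beta]$. For a function $w$ on $(0,\infty)$ define
\[
w^\sharp=\prod_{k\in K}\frac{k-D}{k-\alpha}\,w .
\]
This is a Richardson extrapolation at the integers between $\alpha$ and $\beta$. Set $w_\infty(t)=\exp(-t^{-\alpha})$ and
\begin{equation}\label{par}
p=\beta+\frac d2,\quad \gamma=\frac{d-1+p/\zeta}{2+1/\zeta},\quad
\delta_N=N^{-\frac{\zeta}{1+2\zeta}},\quad R_L=(NL^{2\beta+1})^{\frac1{2\beta-\alpha}} .
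\end{equation}
Let $M_N$ be the largest power of two not exceeding $\delta_N^{-1/\gamma}$, and let $\Theta_i$ be the direction of $\xi_i$. Our estimator is the signed measure whose density with respect to $\omega$ is
\begin{equation}\label{est}
\check\sigma_N=\sum_{L\le M_N}\frac{R_L^\alpha}{N}\sum_{i=1}^N
w_\infty^\sharp\Bigl(\frac{\|\xi_i\|}{R_L}\Bigr)\,Q_L\delta_{\Theta_i}.
\end{equation}

\begin{example}\label{ex1}
Let $P_0$ be the law under which $\PP\{\|\xi\|>x\}=x^{-\alpha}$ for $x\ge1$ and $\Theta$ is uniform and independent of $\|\xi\|$. Put $k_0=[\alpha]+1$ and take a nonzero $Y\in\cH_{k_0+2}$ with $|Y|\le1$. In polar coordinates $(r,\theta)$, consider the density
\[
1+r^{\alpha-k_0}Y(\theta)
\]
with respect to $P_0$. The perturbation is one of the classical null functions discussed in \cite{BL}. The norm and all projections have exact power tails on $[1,\infty)$, and $\sigma=\omega$. Yet for $B=\{Y>0\}$ the bias of $\hat\sigma_N(B)$ has order $m^{-(k_0-\alpha)/\alpha}$, as computed in the proof of Theorem~\ref{bias}. Suppose that $k_0<2\alpha$ and that $n$ is chosen as in Theorem A with $\zeta'=1$ and $\varepsilon$ small. Then $\sqrt n(\hat\sigma_N(B)-\sigma(B))\to\infty$ in probability. So \eqref{strong} cannot be replaced by its one-dimensional versions in Theorem A.
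\end{example}

\begin{example}
Let $\beta=2\alpha$. Theorem~\ref{minimax} shows that the minimax rate under \eqref{proj} is $N^{-1/3}$ only if $d=2$ and $\alpha<1/2$. For $d=2$ and $\alpha=0.75$, the values in the bivariate simulation of \cite{Liu}, the minimax rate is $N^{-2/7}$, and the best worst-case rate of the group estimator is $N^{-1/5}$. For $d=2$ and $\alpha=1.75$ these rates are $N^{-2/11}$ and $N^{-1/9}$. They refer to the whole class given by \eqref{proj}. We claim no lower bound within the smaller class of stable laws.
\end{example}

Section \ref{s2} treats the group estimator and Section \ref{s3} treats arbitrary estimators. All proofs are collected in Section \ref{s4}. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $d,\alpha,\beta,A$ and on auxiliary choices that are fixed once and for all.

\section{The accuracy of the group estimator}\label{s2}

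We first need to know that there is a measure to estimate. For integer $\alpha$ this does not follow from \cite{BDM}, and $h$ does not determine $\sigma$.

\begin{proposition}\label{exist}
For any $0<\alpha<\beta$, condition \eqref{proj} implies \eqref{rv} for some finite measure $\sigma$, possibly zero.
\end{proposition}

Let $\cP$ be the class of laws that satisfy \eqref{proj} and $\sigma(S)\ge1/A$. Let $\cP_0\subset\cP$ be the subclass in which $\PP\{\|\xi\|>x\}=x^{-\alpha}$ for all $x\ge1$. The bias of the group estimator is governed by three exponents:
\[
\eta_1=[\alpha]+1-\alpha,\qquad \eta_2=\frac{\beta-\alpha}{\beta+d/2},\qquad
\eta_3=\frac{2(\beta-\alpha)}{d+1},\qquad \eta=\min(\eta_1,\eta_2,\eta_3).
\]
They come, in this order, from null functions, from oscillations in the angle, and from oscillations in the radius.

\begin{thm}\label{bias}
Let $\mu_m$ be the law of $\theta_{m,1}$. If $\eta_1\ne\eta_2$, then for all $m\ge1$
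\[
c\,m^{-\eta/\alpha}\le\sup_{\cP}\|\mu_m-\tilde\sigma\|_*\le C\,m^{-\eta/\alpha}.
\]
If $\eta_1=\eta_2$, the same holds with the upper bound multiplied by $\log(m+1)$.
\end{thm}

\begin{corollary}\label{group}
Put $d^*=\max(2,d-1)$ and $q^*=d^*+\alpha/\eta$. For $N\ge2$,
\[
c\,N^{-1/q^*}\le\min_{1\le m\le N}\ \sup_{\cP}\EE\|\hat\sigma_N-\tilde\sigma\|_*\le C\,N^{-1/q^*}\log N .
\]
The logarithm can be omitted if $d\ne3$ and $\eta_1\ne\eta_2$.
\end{corollary}

\begin{remark}\label{bench}
The following benchmark separates the effect of the loss from that of the hypothesis. Replace \eqref{proj} by a uniform form of \eqref{strong}, namely
\[
|\PP\{\Theta\in B,\|\xi\|>x\}-\sigma(B)x^{-\alpha}|\le Ax^{-\beta}
\]
for all Borel sets $B$ and all $x\ge1$, and keep $\sigma(S)\ge1/A$. Then the bias is $O(m^{-\zeta})$. The group estimator therefore achieves $N^{-1/(d^*+1/\zeta)}$, up to a logarithm when $d=3$.
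\end{remark}

\section{The optimal rate of estimators}\label{s3}

With the notation \eqref{par}, define
\[
r_N=\begin{cases}
N^{-1/(2+1/\zeta)},&\gamma<1,\\[2pt]
N^{-1/(2+1/\zeta)}\sqrt{\log N},&\gamma=1,\\[2pt]
N^{-1/(d-1+p/\zeta)},&\gamma>1.
\end{cases}
\]
For $d\ge3$ we always have $\gamma>1$. For $d=2$ we have $\gamma>1$ if and only if $1/\alpha-1/\beta<1$.

\begin{thm}\label{minimax}
Let $d\ge2$, $0<\alpha<\beta$ and $A\ge1$. For all $N\ge2$,
\[
c\,r_N\le\inf_{T_N}\sup_{\cP_0}\EE\|T_N-\sigma\|_*\le\sup_{\cP}\EE\|\check\sigma_N-\sigma\|_*\le C\,r_N ,
\]
where the infimum is over all estimators with values in the finite signed measures. The minimax risk for $\tilde\sigma$, over either class, also has order $r_N$.
\end{thm}

Theorem A concerns one fixed law, whereas the worst law in a minimax bound may change with $N$. The next result shows that fixing the law does not help.

\begin{thm}\label{fixed}
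Assume $\gamma\ne1$. For every sequence of estimators $T_N$ and every positive sequence $\varepsilon_N\to0$, there is one law in $\cP_0$ such that
\[
\limsup_{N\to\infty}\PP\{\|T_N-\sigma\|_*\ge\varepsilon_Nr_N\}\ge\tfrac12 .
\]
For this law the left side of \eqref{proj} is $o(x^{-\beta})$, uniformly in $u$.
\end{thm}

\begin{remark}
If $\gamma>1$, then $r_N$ exceeds the benchmark of Remark \ref{bench} by a power of $N$. The loss does not affect the total mass: the proof gives $\sup_{\cP}\EE|\check\sigma_N(S)-\sigma(S)|\le CN^{-\zeta/(1+2\zeta)}$ in every dimension.
\end{remark}

\begin{remark}
Compare $q^*$ with $q=\max(2+1/\zeta,\,d-1+p/\zeta)$, using $\alpha/\eta_2=p/\zeta$ and $p>1$. For $d=2$ we get $q^*\ge2+p/\zeta>q$, so the group estimator always loses a power of $N$. For $d\ge3$ we have $q^*=q$ exactly when $\eta=\eta_2$. This is the case if and only if $\beta\ge1/2$ and $([\alpha]+1-\alpha)p\ge\beta-\alpha$.
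\end{remark}

\section{Proofs}\label{s4}

\noindent\textit{Preliminary remarks.}
We identify a function $f$ with the measure $f\omega$ and write $\|\cdot\|_r$ for the norm of $L^r(\omega)$. We use the following standard facts \cite[Chapters 1, 2 and 4]{DX}.
\begin{itemize}
\item An orthonormal basis $(Y_i)$ of $\cH_\ell$ satisfies $\sum_iY_i^2\equiv\dim\cH_\ell\asymp(1+\ell)^{d-2}$.
\item The $V_L$ are uniformly bounded on $C(S)$, and $\|f-V_Lf\|_\infty\le CL^{-1}\Lip f$ (Jackson's inequality).
\item $\sum_\ell\ell(\ell+d-2)\|\Pi_\ell f\|_2^2\le(\Lip f)^2$.
\item A polynomial of degree at most $L$ satisfies $\Lip f\le L\|f\|_\infty$ (Bernstein's inequality).
\end{itemize}
We have $Q_1=\Pi_0$. For $L\ge2$ the multiplier of $Q_L$ lies in $[0,1]$ and vanishes unless $L/4<\ell<L$. In particular $V_{L/4}Q_L=0$ for $L\ge4$, and each $\ell$ occurs in at most two of the $Q_L$. By duality and the Cauchy--Schwarz inequality, finite signed measures $\mu,\mu_L$ therefore satisfy
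\begin{gather}
\|Q_L\delta_\theta\|_2^2\le CL^{d-1},\quad \|Q_L\mu\|_1\le C|\mu|(S),\quad \|\mu-V_M\mu\|_*\le \frac{C|\mu|(S)}M,\label{h1}\\
\|Q_L\mu\|_*\le \frac CL\|Q_L\mu\|_1,\qquad
\Bigl\|\sum_{L\le M}Q_L\mu_L\Bigr\|_*^2\le C\sum_{L\le M}L^{-2}\|Q_L\mu_L\|_2^2.\label{h2}
\end{gather}

By the Funk--Hecke formula, for $Y\in\cH_\ell$ and $t>0$,
\[
\int Y(u)\mathbf 1\{\langle u,\theta\rangle>t\}\,\omega(du)=\kappa_\ell(t)Y(\theta),
\]
where $\kappa_\ell$ is continuous, $|\kappa_\ell|\le1$, and $\kappa_\ell=0$ on $[1,\infty)$. The classical formula for the eigenvalues of the kernel $\langle u,\theta\rangle_+^s$ (see \cite{Ru}) gives, for $\Re s>0$,
\begin{equation}\label{lam}
\lambda_\ell(s):=\int_0^1t^{s-1}\kappa_\ell(t)\,dt
=\frac{\Gamma(d/2)\,\Gamma(s)}{2^{s+1}\,\Gamma\bigl(1+\frac{s-\ell}2\bigr)\,\Gamma\bigl(\frac{s+\ell+d}2\bigr)} .
\end{equation}
The zeros of $\lambda_\ell$ in this half-plane are simple, and they are the positive integers among $\ell-2,\ell-4,\dots$. For each fixed non-integer $b>0$, uniformly in $\ell$ and $\tau$,
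\begin{equation}\label{size}
|\lambda_\ell(b+i\tau)|\asymp(1+|\tau|)^{b-1/2}(1+\ell+|\tau|)^{-b-d/2}.
\end{equation}
To see this, put $s=b+i\tau$ and $z=(\ell-b+i\tau)/2$. By the reflection formula, $|\lambda_\ell(s)|$ is a constant multiple of
\[
\bigl|\Gamma(s)\sin\tfrac{\pi(\ell-s)}2\bigr|\cdot\bigl|\Gamma(z)/\Gamma(z+b+d/2)\bigr|.
\]
Since $b$ is not an integer, the sine has modulus $\asymp e^{\pi|\tau|/2}$ and $z$ stays away from the poles of $\Gamma$. Stirling's formula now gives \eqref{size}. For fixed $\ell$ it also shows that $|\lambda_\ell(s)|$ has order $|\tau|^{-(d+1)/2}$ as $|\tau|\to\infty$, uniformly in vertical strips. This justifies the contour shifts below. We write $\int_{(b)}$ for $(2\pi i)^{-1}$ times the integral over the line $\Re s=b$.

For a law satisfying \eqref{proj}, put
\[
H(u,x)=\PP\{\langle u,\xi\rangle>x\},\quad \Delta(u,x)=H(u,x)-h(u)x^{-\alpha},\quad G(x)=\PP\{\|\xi\|>x\}.
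\]
Taking $x=1$ gives $h\le1+A$. Also, $\|\xi\|>x$ forces some coordinate to exceed $x/\sqrt d$ in modulus. Hence
\begin{equation}\label{basic}
|\Delta(u,x)|\le Cx^{-\beta},\qquad G(x)\le Cx^{-\alpha}\qquad\text{for all }x>0,
\end{equation}
and consequently
\begin{equation}\label{mom}
\EE\min\{1,(\|\xi\|/R)^{\beta+1}\}\le CR^{-\alpha},\qquad R>0.
\end{equation}

Let $J=[\beta]+d+4$. In what follows, $w$ is either $w_\infty$ or one of the functions
\[
w_m(t)=(1-t^{-\alpha}/m)_+^{m-1},\qquad m\ge2J+2,
\]
extended by $w(0)=0$. In the variable $z=t^{-\alpha}$, these functions and their first $J$ derivatives are bounded by $e^{-z/2}$. So, uniformly in the choice of $w$,
\begin{equation}\label{adm}
|D^jw(t)|\le C\min(1,t^{\beta+1})\quad(0\le j\le J),\qquad \int_0^\infty w(t)\alpha t^{-\alpha-1}dt=1 .
\end{equation}
For a linear combination $v$ of the $D^jw$, define the signed measure
\[
\Phi_v(R)=R^\alpha\,\EE\bigl[v(\|\xi\|/R)\,\delta_\Theta\bigr].
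\]
Its total variation is bounded uniformly in $R$, by \eqref{mom}. If $v$ involves fewer than $J$ derivatives, differentiation under the expectation gives
\begin{equation}\label{der}
R\frac{d}{dR}\,Q_L\Phi_v(R)=Q_L\Phi_{(\alpha-D)v}(R).
\end{equation}

\begin{lemma}\label{key}
Assume \eqref{proj}, and fix $\vartheta$ with $0<\vartheta\le\eta_1$ and $\vartheta<\beta-\alpha$. For each $w$ and $L$ there is a function $s_L$ such that, for all $R>0$,
\begin{align}
\|Q_L\Phi_{w^\sharp}(R)-s_L\|_2&\le CL^pR^{\alpha-\beta},\label{k1}\\
\|Q_L\Phi_{w}(R)-s_L\|_1&\le C\bigl(L^{1/\eta_2}/R\bigr)^{\vartheta}.\label{k2}
\end{align}
\end{lemma}

\begin{proof}
Choose $0<b_0<\alpha$ and $\beta<b_1<\beta+1$ so that $[b_0,\alpha)\cup(\beta,b_1]$ contains no integer. Put $v=(\alpha-D)w^\sharp$. Integration by parts and \eqref{adm} show that
\[
W(s):=\int_0^\infty v(t)t^{-s-1}dt=(\alpha-s)\prod_{k\in K}\frac{k-s}{k-\alpha}\int_0^\infty w(t)t^{-s-1}dt
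\]
is holomorphic and $O((1+|s|)^{-d-3})$ in the strip $b_0\le\Re s\le b_1$. It vanishes at $\alpha$ and at every integer in the strip, so $W/\lambda_\ell$ is holomorphic there. Thus
\[
g_\ell(t)=\int_{(b)}t^s\,\frac{W(s)}{\lambda_\ell(s)}\,ds
\]
does not depend on $b\in[b_0,b_1]$. Using \eqref{size} on the two boundary lines, we get
\begin{equation}\label{gl}
|g_\ell(t)|\le C(1+\ell)^{d/2}\min_{b\in\{b_0,b_1\}}\bigl((1+\ell)t\bigr)^b .
\end{equation}

Let $Y\in\cH_\ell$, $H_Y(x)=\int Y(u)H(u,x)\,\omega(du)$ and $h_Y=\int Yh\,d\omega$. Then $H_Y(x)=\EE[Y(\Theta)\kappa_\ell(x/\|\xi\|)]$, so
\begin{equation}\label{mel}
\int_0^\infty x^{s-1}H_Y(x)\,dx=\lambda_\ell(s)\,\EE[Y(\Theta)\|\xi\|^s],\qquad0<\Re s<\alpha .
\end{equation}
Fubini's theorem on the line $\Re s=b_0$ and Mellin inversion give
\begin{equation}\label{inv}
\int_0^\infty H_Y(x)g_\ell(x/R)\frac{dx}x=\EE[Y(\Theta)v(\|\xi\|/R)].
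\end{equation}

The term $h_Yx^{-\alpha}$ of $H_Y$ contributes $h_YR^{-\alpha}(W/\lambda_\ell)(\alpha)$ to the left side, and we claim that this is zero. If $\lambda_\ell(\alpha)\ne0$, it follows from $W(\alpha)=0$. If $\lambda_\ell(\alpha)=0$, multiply \eqref{mel} by $\alpha-s$ and let $s\uparrow\alpha$. The left side tends to $h_Y$. The right side tends to $0$, because $(\alpha-s)\EE\|\xi\|^s$ is bounded by \eqref{basic}. So $h_Y=0$, and the claim holds in both cases.

Hence \eqref{inv} reads
\[
\Pi_\ell\Phi_v(R)=R^\alpha\int_0^\infty g_\ell(x/R)\,\Pi_\ell\Delta(\cdot,x)\,\frac{dx}x .
\]
By Minkowski's inequality, orthogonality, \eqref{basic} and \eqref{gl},
\[
\|Q_L\Phi_v(R)\|_2\le CR^\alpha L^{d/2}\int_0^\infty\min_{b\in\{b_0,b_1\}}\Bigl(\frac{Lx}R\Bigr)^bx^{-\beta}\frac{dx}x\le CL^pR^{\alpha-\beta}.
\]
By \eqref{der}, the limit $s_L=\lim_{R\to\infty}Q_L\Phi_{w^\sharp}(R)$ exists, and integration from $R$ to $\infty$ gives \eqref{k1}. Moreover $\|s_L\|_1\le C$ by \eqref{h1}.

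For \eqref{k2}, put $R_*=L^{1/\eta_2}$ and $y(z)=Q_L\Phi_w(R_*e^z)-s_L$. By \eqref{h1} and \eqref{der}, $y$ and its first $|K|$ derivatives are bounded by $C$ in $L^1(\omega)$. This settles the range $z\le0$. Next, \eqref{der} gives
\[
\prod_{k\in K}\Bigl(1+\frac1{k-\alpha}\frac d{dz}\Bigr)y(z)=Q_L\Phi_{w^\sharp}(R_*e^z)-s_L .
\]
By \eqref{k1}, the right side has $L^1$ norm at most $Ce^{-(\beta-\alpha)z}$. If $K$ is empty, we are done. Otherwise the characteristic roots $\alpha-k$ are distinct and at most $-\vartheta$. Variation of constants yields, for $z\ge0$,
\[
\|y(z)\|_1\le Ce^{-\vartheta z}+C\int_0^ze^{-\vartheta(z-t)}e^{-(\beta-\alpha)t}dt\le Ce^{-\vartheta z}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{exist}]
The measures $\Phi_{w_\infty}(R)$ are positive and have bounded mass. By \eqref{k2}, their integrals against every polynomial converge as $R\to\infty$. Hence they converge weakly to some $\sigma$. For continuous $f\ge0$ this says that
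\[
z\,\EE[f(\Theta)\exp(-z\|\xi\|^{-\alpha})]\to\int f\,d\sigma,\qquad z\to\infty .
\]
Karamata's Tauberian theorem \cite[Section 1.7]{BGT} gives $y^{-1}\EE[f(\Theta);\|\xi\|^{-\alpha}<y]\to\int f\,d\sigma$ as $y\downarrow0$. This is \eqref{rv}.
\end{proof}

For each of our weights,
\begin{equation}\label{parts}
\Phi_w(R)=\int_0^\infty w'(t)\,R^\alpha\,\PP\{\Theta\in\cdot\,,\|\xi\|>Rt\}\,dt .
\end{equation}
By \eqref{basic}, \eqref{adm} and dominated convergence, $\Phi_w(R)\Rightarrow\sigma$. Therefore \emph{Lemma \ref{key} holds with $s_L=Q_L\sigma$}. Note also that $\sigma(S)\le C$.

\begin{lemma}\label{radial}
Under \eqref{proj}, $|x^\alpha G(x)-\sigma(S)|\le Cx^{-\eta_3}$ for all $x>0$.
\end{lemma}

\begin{proof}
By \eqref{basic} it suffices to consider a point $R\ge1$. Put $\nu=(d-1)/2$ and $\bar G(r)=G(r)-\sigma(S)r^{-\alpha}$. The average of $H(u,x)$ over $u$ is a constant multiple of $\int_0^1G(x/t)(1-t^2)^{\nu-1}dt$. Identifying the coefficient of $x^{-\alpha}$ by letting $x\to\infty$, we obtain
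\[
\Bigl|\int_0^1\bar G(x/t)(1-t^2)^{\nu-1}dt\Bigr|\le Cx^{-\beta},\qquad x>0 .
\]
Let $F(y)=R^\alpha\bar G(Ry^{-1/2})y^{-1/2}$, which is integrable on $(0,2)$. The substitution $x=Rz^{-1/2}$, $t=(y/z)^{1/2}$ shows that
\[
I(z):=\frac1{\Gamma(\nu)}\int_0^zF(y)(z-y)^{\nu-1}dy\quad\text{satisfies}\quad|I(z)|\le CR^{\alpha-\beta},\quad0<z\le2 .
\]
Let $\varphi$ be a smooth probability density supported in $(0,1)$ or in $(-1,0)$, and let $\varphi^*$ be its Weyl derivative of order $\nu$, so that
\[
\varphi(y)=\frac1{\Gamma(\nu)}\int_y^\infty(z-y)^{\nu-1}\varphi^*(z)\,dz.
\]
The function $\varphi^*$ vanishes on $[1,\infty)$ and is $O((1+|z|)^{-1-\nu})$. For $0<\epsilon\le1/2$, Fubini's theorem gives
\[
\Bigl|\int F(y)\varphi\Bigl(\frac{y-1}\epsilon\Bigr)\frac{dy}\epsilon\Bigr|
=\epsilon^{-\nu}\Bigl|\int_0^2I(z)\varphi^*\Bigl(\frac{z-1}\epsilon\Bigr)\frac{dz}\epsilon\Bigr|\le C\epsilon^{-\nu}R^{\alpha-\beta}.
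\]
Since $G$ is monotone, $F\ge F(1)-C\epsilon$ on $[1,1+\epsilon]$ and $F\le F(1)+C\epsilon$ on $[1-\epsilon,1]$. The two choices of $\varphi$ thus give $|F(1)|\le C(\epsilon+\epsilon^{-\nu}R^{\alpha-\beta})$. Take $\epsilon=R^{-\eta_3}/2$.
\end{proof}

All lower bounds use perturbations of the law $P_0$ of Example \ref{ex1}, whose expectation we denote by $\EE_0$. Under $P_0$ we have $H(u,x)=\alpha\lambda_0(\alpha)x^{-\alpha}$ for $x\ge1$. Let $g$ be a smooth function that vanishes on $(0,1]$ and is constant on $[2,\infty)$. For $Y\in\cH_\ell$, $R\ge1$ and $0<b<\alpha$, the Funk--Hecke formula and Mellin inversion give
\begin{equation}\label{fwd}
\EE_0\bigl[g(\|\xi\|/R)Y(\Theta);\langle u,\xi\rangle>x\bigr]
=Y(u)R^{-\alpha}\int_{(b)}(x/R)^{-s}\lambda_\ell(s)\Psi_g(s)\,ds,
\end{equation}
where
\[
\Psi_g(s)=\int_1^\infty g(t)\alpha t^{s-\alpha-1}dt=\frac\alpha{\alpha-s}\int_1^2g'(t)t^{s-\alpha}dt .
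\]
The last expression continues $\Psi_g$ to the plane. It decreases rapidly in vertical strips and has at most one pole, at $\alpha$. The pole is absent if $g(2)=0$.

Fix a smooth nondecreasing $\psi$ equal to $0$ on $(0,1]$ and to $1$ on $[2,\infty)$. Let $E_L=\bigoplus_{L/2<\ell\le L}\cH_\ell$ and $d_L=\dim E_L\asymp L^{d-1}$. The next lemma supplies many perturbations that are nearly invisible to all half-spaces. A union bound would lose a logarithm here. We avoid this by using \v Sid\'ak's inequality in the manner of Gluskin \cite{Gl}.

\begin{lemma}\label{pack}
There are constants $c_0,\epsilon_0>0$ and, for each $L$, a finite set $\cF_L\subset E_L$ with at least $e^{2d_L}$ elements that has the following properties. Distinct elements satisfy $\|f-f'\|_2\ge c_0$. Each $f\in\cF_L$ satisfies $\|f\|_\infty\le1$ and, for some function $h_f$ and all $R\ge1$, $x>0$, $u\in S$,
\begin{multline}\label{invis}
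\bigl|\EE_0[\psi(\|\xi\|/R)f(\Theta);\langle u,\xi\rangle>x]-h_f(u)x^{-\alpha}\bigr|\\
\le C\,\frac{R^{\beta-\alpha}}{L^p}\,x^{-\beta}\min\Bigl(\frac{Lx}R,\frac R{Lx}\Bigr)^{\epsilon_0}.
\end{multline}
\end{lemma}

\begin{proof}
Take $g=\psi$ in \eqref{fwd} and move the contour past $\alpha$. With $h_f=\alpha\sum_\ell\lambda_\ell(\alpha)\Pi_\ell f$, the difference in \eqref{invis} equals
\begin{equation}\label{rem}
R^{-\alpha}\sum_\ell e_\ell(x/R)\Pi_\ell f(u),\qquad e_\ell(y)=\int_{(b)}y^{-s}\lambda_\ell(s)\Psi_\psi(s)\,ds,\quad b>\alpha .
\end{equation}
Choose $\epsilon_0$ so that $\beta\pm2\epsilon_0$ are non-integers larger than $\alpha$. For these two values of $b$ and $L/2<\ell\le L$, \eqref{size} gives $|D^je_\ell(y)|\le C_jL^{-d/2}(Ly)^{-b}$ for every $j\ge0$. Hence the functions
\[
F_\ell(z)=\cosh(\epsilon_0z)\,L^{d/2}e^{\beta z}e_\ell(e^z/L)
\]
satisfy $|F_\ell^{(j)}(z)|\le C_je^{-\epsilon_0|z|}$, uniformly in $\ell$ and $L$.

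Expand $F_\ell=\sum_{j\ge0}a_{j\ell}\mathsf h_j$ in the orthonormal Hermite functions, which are bounded by $1$. Applying $(z^2-d^2/dz^2)^3$ shows that $|a_{j\ell}|\le C_1(1+j)^{-3}$. So the operators
\[
U_j=C_1^{-1}(1+j)^3\sum_{L/2<\ell\le L}a_{j\ell}\Pi_\ell
\]
have real multipliers bounded by $1$. Let
\[
\mathcal K=\{f\in E_L:\ \|f\|_\infty\le1,\ \|U_jf\|_\infty\le1+j\text{ for all }j\ge0\}.
\]
For $f\in\mathcal K$ we have $|\sum_\ell F_\ell(z)\Pi_\ell f(u)|\le C_1\sum_j(1+j)^{-2}$. Taking $e^z=Lx/R$ in \eqref{rem} gives \eqref{invis}.

It remains to find a large separated subset of $\mathcal K$. Let $\mathcal N$ be a $1/(2L)$-net of $S$ with at most $Cd_L$ points. By Bernstein's inequality, $\|f\|_\infty\le2\max_{\mathcal N}|f|$ on $E_L$. Let $X=d_L^{-1/2}\sum_iZ_iY_i$, where $(Y_i)$ is an orthonormal basis of $E_L$ and the $Z_i$ are independent standard normal variables. Each $X(u)$ and each $U_jX(u)$ has variance at most $1$. \v Sid\'ak's inequality \cite{Si} states that $\PP(\bigcap_i\{|X_i|\le t_i\})\ge\prod_i\PP\{|X_i|\le t_i\}$ for centred jointly Gaussian variables. Hence
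\[
\PP\{X\in\mathcal K\}\ge\Bigl(\PP\{|Z_1|\le\tfrac12\}\prod_{j\ge0}\PP\{|Z_1|\le\tfrac{1+j}2\}\Bigr)^{|\mathcal N|}\ge e^{-C_2d_L}.
\]
Bounding the Gaussian density by its maximum shows that $X$ lies in a given $L^2$ ball of radius $c_0$ with probability at most $(\sqrt e\,c_0)^{d_L}$. The balls of radius $c_0$ around a maximal $c_0$-separated set $\cF_L\subset\mathcal K$ cover $\mathcal K$. So $|\cF_L|\ge e^{2d_L}$ when $c_0=e^{-C_2-5/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bias}]
\textit{Upper bound.} We may assume $m\ge2J+2$. We have $\mu_m=\EE[\pi_m(\|\xi\|)\delta_\Theta]$, where
\[
\pi_m(r)=\sum_{j=1}^m(1-G(r-))^{j-1}(1-G(r))^{m-j}.
\]
Put $R=(m\sigma(S))^{1/\alpha}\asymp m^{1/\alpha}$, so that $w_m(r/R)=(1-\sigma(S)r^{-\alpha})_+^{m-1}$. By Lemma \ref{radial} there is a constant $r_0$ such that, for $r\ge r_0$, the numbers $G(r-)$, $G(r)$ and $\sigma(S)r^{-\alpha}$ lie in $[r^{-\alpha}/(2A),1]$ and differ by at most $Cr^{-\alpha-\eta_3}$. For such $r$,
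\begin{align*}
|\pi_m(r)-mw_m(r/R)|&\le Cm^2r^{-\alpha-\eta_3}\exp(-cmr^{-\alpha})\\
&\le CmR^{-\eta_3}\min\{1,(r/R)^{\beta+1}\}.
\end{align*}
For $r<r_0$ both terms on the left are at most $me^{-cm}$. By \eqref{mom},
\begin{equation}\label{cmp}
\|\mu_m-\Phi_{w_m}(R)/\sigma(S)\|_*\le CR^{-\eta_3}.
\end{equation}
Take $M\asymp R^{\eta_2}$. By \eqref{h1}, \eqref{h2} and \eqref{k2},
\[
\|\Phi_{w_m}(R)-\sigma\|_*\le\frac CM+CR^{-\vartheta}\sum_{L\le M}L^{\vartheta/\eta_2-1}.
\]
Note that $\eta_2<\beta-\alpha$. If $\eta_1>\eta_2$, we can choose $\vartheta>\eta_2$, and the bound is $CR^{-\eta_2}$. If $\eta_1\le\eta_2$, we choose $\vartheta=\eta_1$. The bound is then $CR^{-\eta_1}$, with an extra factor $\log(m+1)$ in case of equality. Together with \eqref{cmp}, this proves the upper bound.

\textit{Lower bound with $\eta_1$.} Take the law of Example \ref{ex1}. For $x\ge1$ the perturbation adds to $H(u,x)$ the quantity
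\[
Y(u)\int_x^\infty\kappa_{k_0+2}(x/r)\,\alpha r^{-k_0-1}dr=\alpha\lambda_{k_0+2}(k_0)Y(u)x^{-k_0}=0 .
\]
So the law is in $\cP_0$, with $\sigma=\omega$. Let $\rho_m$ be the largest norm in a group. Then $\mu_m$ has density $1+Y\,\EE\rho_m^{-\eta_1}$. Since $\rho_m^{-\alpha}$ is the minimum of $m$ uniform variables, $\EE\rho_m^{-\eta_1}\asymp m^{-\eta_1/\alpha}$. This bias is positive for every $m$, so from now on we may assume that $m$ is large.

\textit{Lower bound with $\eta_2$.} Let $L$ be the smallest power of two with $R:=L^{1/\eta_2}\ge(2m)^{1/\alpha}$. Choose $f\in\cF_L$ with $\|f\|_2\ge c_0/2$. As $R^{\beta-\alpha}=L^p$, \eqref{invis} shows that the $P_0$-density $1+a\psi(r/R)f(\theta)$ defines a law in $\cP_0$ for a small constant $a>0$. Its spectral measure has density $1+af$. The density of $\mu_m$ is $1+af\,\EE\psi(\rho_m/R)$, and $\EE\psi(\rho_m/R)\le mR^{-\alpha}\le1/2$. Testing against $f/L$ gives
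\[
\|\mu_m-\sigma\|_*\ge ac_0^2/(8L)\ge cm^{-\eta_2/\alpha}.
\]

\textit{Lower bound with $\eta_3$.} This is needed only when $\eta_3<\eta_2$, that is, when $\beta<1/2$. Put $R=m^{1/\alpha}$, $T=R^{\eta_3}$ and $z(t)=\chi(t)\sin(T\log t)$, where $\chi\ne0$ is smooth with compact support in $(1,2)$. Write $\theta^{(1)}$ for the first coordinate of $\theta$. For a small constant $a>0$,
\[
1+\frac aT\Bigl(\frac{Dz}\alpha-z\Bigr)(r/R)+a\,z(r/R)\,\theta^{(1)}
\]
is a probability density with respect to $P_0$. Its spectral measure is $\omega$, and
\[
G(Rt)=m^{-1}t^{-\alpha}(1-az(t)/T),\qquad t\ge1/R .
\]
Each of the radial profiles $g=(Dz/\alpha-z)/T$ and $g=z$ is a sum of two terms $\chi_\pm(t)t^{\pm iT}$. The $\chi_\pm$ have a fixed compact support, and each of their derivatives is bounded uniformly in $T$. So $\Psi_g$ is entire, and $|\Psi_g(\beta+i\tau)|\le C\sum_\pm(1+|\tau\pm T|)^{-d-3}$. Move the contour in \eqref{fwd} to $\Re s=\beta$ and use \eqref{size} with $\ell=0,1$. The perturbation of $H(u,x)$ is at most
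\[
CaR^{\beta-\alpha}T^{-(d+1)/2}x^{-\beta}=Cax^{-\beta}.
\]
Thus the law belongs to $\cP$ if $a$ is small. Now
\[
\int\theta^{(1)}d\mu_m=\frac ad\int_1^2(1-G(Rt))^{m-1}z(t)\,\alpha t^{-\alpha-1}dt,
\]
and uniformly on $[1,2]$, as $m\to\infty$,
\[
(1-G(Rt))^{m-1}=w_m(t)+\frac aT\,t^{-\alpha}w_\infty(t)z(t)+o(1/T).
\]
The term $w_m$ contributes $O(T^{-2})$, by two integrations by parts. The second term contributes at least $c/T$, since $\sin^2(T\log t)$ averages to $1/2$. As $\int\theta^{(1)}d\omega=0$, the bias is at least $c/T=cm^{-\eta_3/\alpha}$ for large $m$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{group} and Remark \ref{bench}]
Apply \eqref{h1} and \eqref{h2} with $M\asymp n^{1/(d-1)}$. This gives
\[
\EE\|\hat\sigma_N-\mu_m\|_*\le\frac CM+C\Bigl(\frac1n\sum_{L\le M}L^{d-3}\Bigr)^{1/2}\le Cn^{-1/d^*},
\]
with an extra factor $\sqrt{\log(n+1)}$ when $d=3$.

Conversely, the risk is at least the bias, by Jensen's inequality. Under $P_0$ the $\theta_{m,i}$ are uniform, and testing against a coordinate shows that the risk is at least $cn^{-1/2}$. Caps of radius $cn^{-1/(d-1)}$ around the $\theta_{m,i}$ cover at most half of $S$. So testing against the distance to these points, truncated at $1$, shows that the risk is also at least $cn^{-1/(d-1)}$.

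The worst-case risk therefore has order $n^{-1/d^*}+m^{-\eta/\alpha}$, apart from the stated logarithms in the upper bound. Minimizing subject to $nm\asymp N$ proves the corollary.

Under the hypothesis of Remark \ref{bench}, the conclusion of Lemma \ref{radial}, and hence \eqref{cmp}, holds with $\beta-\alpha$ in place of $\eta_3$. Also \eqref{adm} and \eqref{parts} give $\|\Phi_{w_m}(R)-\sigma\|_*\le CR^{\alpha-\beta}$. The bias is thus $O(m^{-\zeta})$, and the same minimization applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{minimax}]
The radii in \eqref{par} satisfy
\begin{equation}\label{bal}
L^pR_L^{\alpha-\beta}=\bigl(L^{d-1}R_L^\alpha/N\bigr)^{1/2}=\delta_NL^\gamma .
\end{equation}

\textit{Upper bound.} The term of \eqref{est} with index $L$ has mean $Q_L\Phi_{w_\infty^\sharp}(R_L)$. By \eqref{h1}, \eqref{mom} and \eqref{adm}, its variance in $L^2(\omega)$ is at most $CL^{d-1}R_L^\alpha/N$. By \eqref{k1} and \eqref{bal}, its mean squared distance from $Q_L\sigma$ is at most $C\delta_N^2L^{2\gamma}$. The case $L=1$ is the bound stated for the total mass. Now \eqref{h1} and \eqref{h2} give
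\[
\EE\|\check\sigma_N-\sigma\|_*\le\frac C{M_N}+C\delta_N\Bigl(\sum_{L\le M_N}L^{2\gamma-2}\Bigr)^{1/2}\le Cr_N .
\]
Dividing $\check\sigma_N$ by $\max(\check\sigma_N(S),1/A)$ gives an estimator of $\tilde\sigma$ whose error is at most $2A\|\check\sigma_N-\sigma\|_*$. On $\cP_0$ we have $\sigma=\tilde\sigma$, so one lower bound serves for both.

\textit{Hypotheses.} Let $\Lambda=\{M_N\}$ if $\gamma>1$, $\Lambda=\{1\}$ if $\gamma<1$, and $\Lambda=\{1,2,4,\dots,M_N\}$ if $\gamma=1$. Put $a_L=a\delta_NL^\gamma$, where $a>0$ is a small constant. For $f=(f_L)\in\prod_{L\in\Lambda}\cF_L$, let $P_f$ have the $P_0$-density
\[
1+\sum_{L\in\Lambda}a_L\,\psi(r/R_L)f_L(\theta).
\]
Since $\sum_La_L\le Ca$, this density is at least $1/2$ for small $a$. Each $f_L$ has mean zero, so $P_f$ is a probability law with an exactly Pareto norm. By \eqref{invis} and \eqref{bal}, the left side of \eqref{proj} is at most
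\begin{equation}\label{sum}
Ca\,x^{-\beta}\sum_{L\in\Lambda}\min\Bigl(\frac{Lx}{R_L},\frac{R_L}{Lx}\Bigr)^{\epsilon_0}.
\end{equation}
The numbers $R_L/L=(NL^{1+\alpha})^{1/(2\beta-\alpha)}$ form a geometric progression with a fixed ratio greater than $1$. So the sum is bounded, and $P_f\in\cP_0$ for small $a$. The spectral measure $\sigma_f$ has density $1+\sum_La_Lf_L$.

Suppose that $f$ and $f'$ differ only in the coordinate $L$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence and using \eqref{bal}, we get
\[
\mathrm{KL}(P_f^{\otimes N},P_{f'}^{\otimes N})\le8Na_L^2R_L^{-\alpha}=8a^2L^{d-1}\le d_L/4
\]
for small $a$. Let the $f_L$ be independent and uniform on the sets $\cF_L$. Given an estimator $T_N$, let $\hat f$ minimize $\|T_N-\sigma_{f'}\|_*$ over $f'$, so that
\[
\|\sigma_{\hat f}-\sigma_f\|_*\le2\|T_N-\sigma_f\|_* .
\]
Fano's inequality, applied conditionally on the other coordinates, gives
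\begin{equation}\label{fano}
\PP\{\hat f_L\ne f_L\}\ge1-\frac{d_L/4+\log2}{2d_L}\ge\frac12,\qquad L\in\Lambda .
\end{equation}

\textit{The case $\gamma\ne1$.} Here $\Lambda$ has one element $L$. By Bernstein's inequality, $(\hat f_L-f_L)/(2L)$ is an admissible test function. So, with probability at least $1/2$,
\begin{equation}\label{sep}
\|T_N-\sigma_f\|_*\ge\frac{a_Lc_0^2}{4L}\ge cr_N .
\end{equation}
This proves the lower bound.

\textit{The case $\gamma=1$.} Now $d=2$ and $|\Lambda|\asymp\log N$. On the circle, let $X_L$ be the primitive of $L(\hat f_L-f_L)$ with mean zero, and put $X=\sum_LX_L$. Then $\sigma_{\hat f}-\sigma_f$ has density $a\delta_NX'$. The frequencies of $X_L$ have modulus in $(L/2,L]$. Hence $\|X_L\|_2\ge\|\hat f_L-f_L\|_2$, and $\|X_L\|_\infty\le C$ by Jackson's inequality. Orthogonality with \eqref{fano}, and the Littlewood--Paley inequality \cite[Chapter XV]{Zy}, give respectively
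\[
\EE\|X\|_2^2\ge\frac{c_0^2}2|\Lambda|,\qquad
\|X\|_4\le C\Bigl\|\Bigl(\sum_LX_L^2\Bigr)^{1/2}\Bigr\|_4\le C|\Lambda|^{1/2}.
\]
By H\"older's inequality $\|X\|_1\ge\|X\|_2^3/\|X\|_4^2$, so Jensen's inequality yields $\EE\|X\|_1\ge c|\Lambda|^{1/2}$. Testing against a primitive of $\operatorname{sign}X-\int\operatorname{sign}X\,d\omega$ shows that $\|X'\|_*\ge\|X\|_1/(2\pi)$. Therefore $\EE\|T_N-\sigma_f\|_*\ge c\delta_N\sqrt{\log N}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
Choose $2\le N_1<N_2<\cdots$ with $\varepsilon_{N_i}\le4^{-i}$. Let $P^{(i)}$ be the law $P_f$ constructed above for sample size $N_i$. Its parameter $f^{(i)}$ is drawn uniformly, independently for different $i$. The mixture $\sum_{i\ge1}2^{-i}P^{(i)}$ belongs to $\cP_0$ and has $P_0$-density at least $1/2$. By \eqref{sum} and dominated convergence, its remainder in \eqref{proj} is $o(x^{-\beta})$, uniformly in $u$.

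Condition on all $f^{(j)}$ with $j\ne i$, and repeat the argument for \eqref{fano} and \eqref{sep} at sample size $N_i$. The bound on the divergences is multiplied by $4^{-i}$, and the distances between the spectral measures by $2^{-i}$. So the probability that $\|T_{N_i}-\sigma\|_*\ge c2^{-i}r_{N_i}$, averaged over the parameters, is at least $1/2$. By the reverse Fatou lemma, there is one choice of the parameters for which the upper limit of these probabilities is at least $1/2$. Since $c2^{-i}\ge\varepsilon_{N_i}$ for large $i$, the theorem follows.
\end{proof}

\end{document}
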